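# ADAPTATION WITHOUT PENALTY AT ALMOST EVERY POINT

Claude

*Autonomous unpublished manuscript*

When a function of unknown Hölder smoothness is estimated at a given point, adaptation is known to cost a logarithmic factor. We show that for each fixed function the cost can be confined to a Lebesgue null set of points. In the white noise model on $\mathbf R^d$, one estimator attains at almost every point the pointwise minimax risk for known smoothness and known Hölder constant, *including the exact constant*. For noninteger smoothness this cannot be improved.

We also determine how large the exceptional set must be. Any estimator which attains the minimax rates almost everywhere must, for some function, pay a penalty $\log\log n$ on a set of Hausdorff dimension $d$, and the full penalty $\log n$ on a set of dimension at least $d/2$. Our estimator pays at most $\log\log n$ outside a set of dimension at most $d/2$, and at most $\log n$ anywhere.

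*AMS subject classifications.* Primary 62G05; secondary 62G20, 62C20, 28A78.

*Key words and phrases.* Adaptive estimation, fixed parameter asymptotics, pointwise risk, exact constants, Hausdorff dimension.

## 1. Introduction.

An adaptive estimator is meant to do as well as one which is told the smoothness of the unknown function. Under integrated squared error this is possible, even to the exact constant [Efromovich and Pinsker (1984)]. Under squared error at a point it is not. Lepski (1990) and Brown and Low (1996) showed that ignorance of the smoothness has the effect of dividing the sample size by $\log n$.

An older literature, beginning with Woodroofe (1970), appears to say the opposite. With the function held fixed, a data-driven local bandwidth does asymptotically as well as the best bandwidth. Brown, Low and Zhao (1997) showed that such statements can mislead, because the standard they use can be beaten by an arbitrary factor at every function considered. They went on to compare fixed parameter limits with the minimax risk, and they asked what further information would make a fixed parameter limit trustworthy. One is left to wonder whether the claim that pointwise adaptation is free has any valid form.

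We show that it has. There is one estimator whose risk, for every Hölder function and at almost every point, is asymptotically no larger than the exact minimax risk for known smoothness. The statement is backed by a bound, uniform over the Hölder class, on the measure of the points where it fails at sample size $n$. Thus the impossibility theorem for pointwise adaptation, like superefficiency in a regular parametric model [Le Cam (1953)], concerns a null set. Here the null set lies in the domain of the function. Its least possible dimension drops from $d$ to $d/2$ as soon as a penalty of larger order than $\log\log n$ is tolerated.

Earlier sharp results on pointwise adaptation, such as Lepski and Spokoiny (1997) and Klemelä and Tsybakov (2001), take the worst case at a prescribed point and so contain the logarithm. The closest work known to us is Cai and Low (2005). They show that the minimax *rate* is attainable adaptively if the risk is *averaged* over a neighborhood at least $\log n$ bandwidths long. See also Lepski (1991) and Cai (1999) for integrated losses. Bounds on averages control most points at each $n$, up to a constant factor. They do not give the minimax rate at any one point along the whole sequence, or the pointwise minimax constant, or the dimension of the exceptional set.

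Section 2 describes the model. Section 3 constructs the estimator and proves the almost everywhere result. Section 4 treats the exceptional set. Each of these two sections ends with a converse, whose proof is in the Appendix.

## 2. The model and the minimax standard.

We observe

$$
dY(t)=f(t)\,dt+n^{-1/2}\,dW(t),\qquad t\in\mathbf R^d. \tag{2.1}
$$

That is, we observe $Y(w)=\langle w,f\rangle+n^{-1/2}W(w)$ for compactly supported $w\in L^2$, where $W$ is Gaussian white noise. Write $\|w\|$ for the $L^2$ norm and $|A|$ for Lebesgue measure. Estimators are jointly measurable in the data and the point $x$, and have risk

$$
R_n(f,x)=E_f(\hat f_n(x)-f(x))^2.
$$

With independent auxiliary noise one can lower the sample size in (2.1), or split $Y$ into two independent observations whose sample sizes add to $n$. We do this freely. Averaging over the auxiliary noise gives a nonrandomized estimator whose risk is nowhere larger.

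For $\alpha>0$ let $m$ be the largest integer less than $\alpha$. Let $H(\alpha,L)$ consist of the $f\in C^m(\mathbf R^d)$ with

$$
[f]_\alpha=\max_{|\beta|=m}\ \sup_{x\ne y}\frac{|D^\beta f(x)-D^\beta f(y)|}{|x-y|^{\alpha-m}}\le L .
$$

Our standard is the minimax risk at a point,

$$
M_n(\alpha,L)=\inf_T\sup_{f\in H(\alpha,L)}E_f(T-f(0))^2,
$$

where the infimum is over all estimators, linear or not. Put

$$
\rho=\rho(\alpha)=\frac{2\alpha}{2\alpha+d},\qquad b=(nL^2)^{-1/(2\alpha+d)},\qquad r=Lb^\alpha=(nb^d)^{-1/2}.
$$

The substitution $g=f(b\,\cdot)/r$ reduces the problem to $n=L=1$, as in Donoho and Low (1992). Hence

$$
M_n(\alpha,L)=c_\alpha r^2=c_\alpha L^{2(1-\rho)}n^{-\rho},\qquad c_\alpha=M_1(\alpha,1)\in(0,\infty). \tag{2.2}
$$

The value of $c_\alpha$ will not be needed. We say that a risk of order $(a_n/n)^\rho$ carries the *penalty* $a_n$.

Fix any $\bar\alpha<\infty$. Let $K$ be a smooth kernel supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,\lceil\bar\alpha\rceil$. Let $\psi=2^dK(2\,\cdot)-K$. For any compactly supported $w\in L^2$ set

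$$
w_jf(x)=\langle w,f(x+2^{-j}\cdot)\rangle,\qquad \sigma_j=(2^{jd}/n)^{1/2}.
$$

The corresponding statistic $w_jY(x)$ has mean $w_jf(x)$ and variance $\sigma_j^2\|w\|^2$. For $\alpha\le\bar\alpha$ and $f\in H(\alpha,L)$, Taylor's theorem gives

$$
f=K_jf+\sum_{i\ge j}\psi_if,\qquad |\psi_if|\le C_1L2^{-i\alpha},\qquad |\nabla\psi_if|\le C_1L2^{i(1-\alpha)}. \tag{2.3}
$$

Note that $\sigma_j=r(2^jb)^{d/2}$ and $L2^{-j\alpha}=r(2^jb)^{-\alpha}$. Summing two geometric series therefore gives

$$
\sum_j\min\{t\sigma_j,\ C_1L2^{-j\alpha}\}\le Ct^\rho r,\qquad t>0. \tag{2.4}
$$

## 3. Free adaptation: the exact constant at almost every point.

**THEOREM 3.1.** *There is an estimator sequence, depending only on $d$ and $\bar\alpha$, with the following properties for all $0<\alpha\le\bar\alpha$ and $L>0$. For every $f\in H(\alpha,L)$,*

$$
\limsup_{n\to\infty}\frac{R_n(f,x)}{M_n(\alpha,L)}\le1\qquad\text{for almost every }x. \tag{3.1}
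$$

*For every $\eta>0$ and all sufficiently large $n$,*

$$
\sup_{f\in H(\alpha,L)}\big|\{x\in[0,1]^d:R_n(f,x)>(1+\eta)M_n(\alpha,L)\}\big|\le e^{-\sqrt{\log n}}. \tag{3.2}
$$

*The value $\hat f_n(x)$ uses only observations within distance $O(1/\log n)$ of $x$.*

The idea is as follows. A nearly minimax estimator of $f(x)$ works whenever finitely many linear inequalities hold for $f$ near $x$. The data cannot confirm that these inequalities hold at a given point. They can confirm that they nearly hold at all but a tiny fraction of points, because $L^q$ norms can be estimated far below the noise level even when $q$ is large.

**PROOF.** There are five steps.

*Step 1. A countable list of local rules.* In this step $n=1$ and the unknown function is called $g$. Fix an orthonormal basis $e_1,e_2,\dots$ of $L^2(\mathbf R^d)$ consisting of bounded, compactly supported functions. Let $\Pi_m$ denote the polynomials of degree at most $m$.

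For integers $m,k,u\ge0$, let $E$ be the span of $e_1,\dots,e_k$, the function $2^{ud}K(2^u\cdot)$, and the functions $P1_{[-1,1]^d}$ with $P\in\Pi_m$. Let $E_0$ be the subspace of $E$ annihilating $\Pi_m$. Choose a countable dense subset of each $E_0$, and let $\mathcal G$ be the union of these subsets with $0$ removed.

Consider quadruples $(\mathcal W,u,a,\Lambda)$ in which $\mathcal W\subset\mathcal G$ is finite, $u\ge0$ is an integer, and $a,\Lambda$ are positive rationals. Call such a quadruple a *rule* if some estimator $T$, based on finitely many $Y(w)$ and independent randomization, satisfies

$$
\{E_g(T-K_ug(0))^2\}^{1/2}\le a+\Lambda\sum_{w\in\mathcal W}(|\langle w,g\rangle|-1)^+ \tag{3.3}
$$

for every continuous $g$. There are countably many rules. Enumerate them, and attach one such $T$ to each.

**LEMMA 3.1.** *For every $0<\alpha\le\bar\alpha$ and $L,\eta>0$ there is a rule such that*

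$$
a\le(1+\eta)M_1(\alpha,L)^{1/2},\qquad 2^{-u\alpha}\le\eta,
$$

*and $|\langle w,g\rangle|\le1$ for all $w\in\mathcal W$ and $g\in H(\alpha,L)$.*

**PROOF.** Write $H=H(\alpha,L)$. Let $H_A$ consist of the $g\in H$ with $|D^\beta g(0)|\le A$ for $|\beta|\le m$. This set is compact under locally uniform convergence. Let $M^A\le M_1(\alpha,L)$ be the supremum of the Bayes risks for $g(0)$ over priors on $H_A$.

Consider estimators $F(Y(e_1),\dots,Y(e_k))$, where $k$ is arbitrary, $F$ is Lipschitz and $|F|\le A$. They form a convex set, and their risk is continuous in $g$ and convex in $F$. For each prior they approach the Bayes risk, by martingale convergence and the density of Lipschitz functions. By the minimax theorem [Fan (1953)], for any $\zeta\in(0,1)$ one of them, say $F_A$, has risk at most $M^A+\zeta$ throughout $H_A$.

Split $Y$ into $Y_1,Y_2$ with sample sizes $\zeta$ and $c^2=1-\zeta$. Let $\hat P\in\Pi_m$ be the least squares fit to $Y_1$ on $[-1,1]^d$, and put

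$$
T=\hat P(0)+c^{-1}F_A\big(c(Y_2-\hat P)\big).
$$

The derivatives of $g-\hat P$ at $0$ of order at most $m$ are normal. Their variances do not depend on $g$, and their means are bounded over $H$. Thus $c(g-\hat P)\in H_A$ except on an event whose probability has a Gaussian tail in $A$. On that event the error of $T$ is at most $A/c+|(g-\hat P)(0)|$. Consequently, for all large $A$,

$$
\sup_{g\in H}E_g(T-g(0))^2\le\frac{M^A+\zeta}{1-\zeta}+\zeta. \tag{3.4}
$$

Take $\zeta$ small and $u$ large. By (2.3) and (3.4), the left side of (3.3) is then bounded on $H$ by some $a'<(1+\eta)M_1(\alpha,L)^{1/2}$, and $2^{-u\alpha}\le\eta$.

The estimator $T$ is a Lipschitz function of finitely many $Y_1(w),Y_2(w)$ with $w\in E$. Hence the left side of (3.3) is a Lipschitz function of the linear functional $v_g=\langle\cdot,g\rangle$ on $E$.

On $E_0$ the quantity $s(w)=\sup_{g\in H}|\langle w,g\rangle|$ is a norm. Let $\|\cdot\|_*$ be its dual norm. The set $\mathcal C=\{v_g:g\in H\}$ is convex and symmetric, so its restriction to $E_0$ is dense in the dual unit ball. It is also invariant under addition of the $v_P$, $P\in\Pi_m$, which are exactly the functionals vanishing on $E_0$. Therefore

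$$
\operatorname{dist}(v_g,\mathcal C)\le C(\|v_g\|_*-1)^+ .
$$

It follows that the left side of (3.3) is at most $a'+\Lambda'(\|v_g\|_*-1)^+$ for every continuous $g$ and some $\Lambda'$.

Since $E_0$ is finite dimensional, for any $\zeta'>0$ there is a finite $\mathcal W\subset\mathcal G\cap E_0$ with $s(w)\le1$ on $\mathcal W$ and $\|v\|_*\le(1+\zeta')\max_{\mathcal W}|v(w)|$ for all $v$. Then (3.3) holds whenever $a\ge a'+\Lambda'\zeta'$ and $\Lambda\ge(1+\zeta')\Lambda'$. Take $\zeta'$ small. □

*Step 2. Estimation of high norms.* Return to general large $n$, which need not be an integer. Constants and $o(\cdot)$ terms may depend on $\alpha$ and $L$, but are uniform in $f\in H(\alpha,L)$ and in location. Put

$$
\ell=\log n,\qquad \kappa=\log\log\ell,\qquad \mathcal J=\{j:n^{1/(2\bar\alpha+d+1)}\le2^j\le n^{1/d}\}.
$$

Let $j_0$ and $j_1$ be the least and greatest elements of $\mathcal J$. Then $\sigma_{j_0}=o(r)$, $2^{-j_1\alpha}=o(r)$ and $\sigma_{j_1}\le1$. Split $Y$ into $Y'$ and $Y''$, with sample sizes $n/\kappa$ and $n(1-1/\kappa)$. All tuning will be based on $Y'$.

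Partition $\mathbf R^d$ into equal dyadic cubes, called *blocks*, of side between $1/(2\ell)$ and $1/\ell$. The estimator is defined separately on each block $Q$. Let $\|\cdot\|_q$ be the $L^q$ norm for the uniform distribution on $Q$.

Let $q$ range over the even integers in $[\ell^{7/8},\ell/2]$, and let $q_0$ be the least of these. Put

$$
\delta_{j,q}=\ell\,2^{-jd/(2q)}.
$$

For large $n$ we have $\delta_{j,q_0}\le1/\ell$ for all $j\in\mathcal J$.

The next lemma uses the unbiased Hermite estimates of powers of a normal mean, as do Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

**LEMMA 3.2.** *Let $0<\|w\|\le\kappa$, let $w$ be supported in $[-\kappa,\kappa]^d$, and let $j\in\mathcal J$. Write $\theta=w_jf/\sigma_j$. There is a statistic $S=S_q(w,j)\in[0,\infty]$, based on $Y'$, such that for large $n$, with probability at least $1-n^{-6}$,*

$$
\|\theta\|_q\le S+\delta_{j,q},\qquad\text{and}\qquad S\le\|\theta\|_\infty+\delta_{j,q}\ \text{ if }\|\theta\|_\infty\le\sqrt\ell. \tag{3.5}
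$$

**PROOF.** Write $X=w_jY'/\sigma_j=\theta+sZ$. Here $s=\sqrt\kappa\,\|w\|\le\kappa^{3/2}$, and each $Z(x)$ is standard normal. Let $\mathrm{He}_q$ be the monic Hermite polynomial, let $B=\ell^{3/4}$, and set

$$
U=\frac1{|Q|}\int_Qs^q\,\mathrm{He}_q(X(x)/s)\,dx,\qquad
S=\begin{cases}(U^+)^{1/q},&\text{if }\|X\|_\ell\le B,\\ \infty,&\text{otherwise.}\end{cases}
$$

Since $E\|Z\|_\ell^\ell\le\ell^{\ell/2}$, Markov's inequality gives $s\|Z\|_\ell\le B/2$ except with probability $o(n^{-6})$. When this bound holds, $S=\infty$ if $\|\theta\|_\ell>2B$, and $S<\infty$ if $\|\theta\|_\infty\le\sqrt\ell$. It remains to control $U$ when $\|\theta\|_\ell\le2B$.

The integrand of $U$ has mean $\theta^q$ and variance

$$
\sum_{i=1}^q\binom qi^2i!\,s^{2i}\theta^{2(q-i)}\le(\theta^2+qs^2)^q.
$$

Its values at $x$ and $y$ are independent if $|x-y|_\infty>2\kappa2^{-j}$. As $2q\le\ell$, it follows that

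$$
\operatorname{Var}U\le(8\kappa\ell)^d\,2^{-jd}(4B^2+qs^2)^q\le2^{-jd}(6B)^{2q}.
$$

A variable $V$ in the sum of the Wiener chaoses of order at most $q$ satisfies $(E|V|^k)^{1/k}\le(k-1)^{q/2}(EV^2)^{1/2}$ for $k\ge2$ [Janson (1997), Chapter 5]. With $k=\ell^{1/4}$ this gives

$$
(E|U-EU|^k)^{1/k}\le(6\ell^{7/8})^q\,2^{-jd/2}\le(\delta_{j,q}/e)^q.
$$

Hence $|U-\|\theta\|_q^q|\le\delta_{j,q}^q$ except with probability $e^{-qk}=o(n^{-6})$. This inequality implies $|(U^+)^{1/q}-\|\theta\|_q|\le\delta_{j,q}$. □

Call a rule *available* if two conditions hold. First, its index in the list and the numbers $\#\mathcal W$, $\Lambda$, $1/a$ and $\|w\|$, $w\in\mathcal W$, are all at most $\kappa$. Second, the members of $\mathcal W$ and the functions used by $T$ are supported in $[-\kappa,\kappa]^d$. Every rule is eventually available.

Let $G$ be the event that (3.5) holds for all $j$ and $q$, for $w=\psi$ and for every $w$ belonging to an available rule. It depends only on $Y'$, and $P_f(G^c)\le n^{-5}$. Write $\operatorname{rms}(V)=E(V^2\mid Y')^{1/2}$.

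*Step 3. A preliminary interval.* We use soft thresholding with a threshold chosen from the data at each level. For this general scheme see Donoho and Johnstone (1995), and for thresholds which grow with the level see Delyon and Juditsky (1996).

Let $\theta_j=\psi_jf/\sigma_j$. Let $h_j$ be the number $\kappa\max_q\{S_q(\psi,j)-\delta_{j,q}\}$, truncated to $[1/n,1]$. With $\operatorname{soft}(y,\lambda)=\operatorname{sgn}(y)(|y|-\lambda)^+$, define

$$
\lambda_j=4\|\psi\|\sqrt{\log(1/h_j)},\qquad \tau=\kappa\sum_{j\in\mathcal J}\sigma_jh_j,
$$

$$
\bar f(x)=K_{j_0}Y''(x)+\sum_{j\in\mathcal J}\operatorname{soft}(\psi_jY''(x),\lambda_j\sigma_j).
$$

Let $\Delta(x)$ be the distance from $f(x)$ to the interval $I(x)=[\bar f(x)-\tau,\bar f(x)+\tau]$, and put

$$
D(x)=\sum_{j\in\mathcal J}\sigma_j\min\{|\theta_j(x)|,2\lambda_j\}. \tag{3.6}
$$

For all real $\theta$ and $z$,

$$
|\operatorname{soft}(\theta+z,\lambda)-\theta|\le\min\{|\theta|,2\lambda\}+(|z|-\lambda)^+.
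$$

The noise $z_j$ in $\psi_jY''(x)/\sigma_j$ has variance at most $2\|\psi\|^2$. A standard normal $Z$ satisfies $E\{(|Z|-y)^+\}^2\le e^{-y^2/2}$ for $y\ge0$. Thus

$$
\operatorname{rms}\big((|z_j|-\lambda_j-\kappa h_j)^+\big)\le Ch_j^2e^{-c\kappa^2h_j^2}\le Ch_j/\kappa .
$$

Together with (2.3), these inequalities give, for every value of $Y'$,

$$
\operatorname{rms}\Delta(x)\le D(x)+C\kappa^{-1}\sum_{j\in\mathcal J}\sigma_jh_j+o(r). \tag{3.7}
$$

On $G$ we have $h_j\le\min\{1,\kappa\|\theta_j\|_\infty\}+1/n$. By (2.4), $\sum\sigma_jh_j\le C\kappa^{1-\rho}r$. Also, $\lambda_j>0$ implies $h_j<1$, and on $G$ this implies $\|\theta_j\|_{q_0}\le1/\kappa+2/\ell\le2/\kappa$. A second use of (2.4) shows that on $G$

$$
\operatorname{rms}\Delta(x)\le D(x)+o(r),\qquad \tau\le C\kappa^2r,\qquad \|D\|_{q_0}\le C\kappa^{-\rho}r. \tag{3.8}
$$

*Step 4. Choice of a rule.* A *candidate* is an available rule together with a level $j\in\mathcal J$ such that $S_{q_0}(w,j)\le1+1/\ell$ for all $w\in\mathcal W$. Put $\sigma_j'=\sigma_j(1-1/\kappa)^{-1/2}$, and give the candidate the score

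$$
V=a\sigma_j'+\sum_{i\in\mathcal J,\ i\ge j+u}\sigma_i\big(S_{q_0}(\psi,i)-1/\ell\big)^+.
$$

Select a candidate of least score. [Minimizing an error bound which includes an estimated bias is in the spirit of Goldenshluger and Lepski (2011).]

For $x\in Q$, the process $w\mapsto w_jY''(x)/\sigma_j'$ follows model (2.1) with sample size one and function $f(x+2^{-j}\cdot)/\sigma_j'$. Apply the selected $T$ to this process, and let $\tilde f(x)$ be $\sigma_j'$ times the result. If there is no candidate, let $\tilde f=0$.

We claim that on $G$ the least score satisfies

$$
V\le(1+o(1))M_n(\alpha,L)^{1/2}. \tag{3.9}
$$

Fix $\eta>0$, and take $j$ with $b\le2^{-j}<2b$. For every $x$, the function $f(x+2^{-j}\cdot)/\sigma_j$ belongs to $H(\alpha,L_j)$, where

$$
L_j=(2^jb)^{-\alpha-d/2}\in[1,2^{\alpha+d/2}).
$$

By (2.2), $\sigma_j^2M_1(\alpha,L_j)=M_n(\alpha,L)$. Round $L_j$ up to a power of $1+\eta$ and take the corresponding rule from Lemma 3.1. Only finitely many rules arise in this way as $n$ varies, so all are available for large $n$. By (3.5), this rule and level form a candidate on $G$, and its score is at most

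$$
(1+\eta)^2(1+o(1))M_n(\alpha,L)^{1/2}+\sum_{i\ge j+u}C_1L2^{-i\alpha}.
$$

The last sum is at most $C\eta r$. This proves (3.9).

For the selected candidate, (3.3) and the independence of $Y'$ and $Y''$ give

$$
\operatorname{rms}(\tilde f(x)-f(x))\le a\sigma_j'+\Lambda\sigma_j'\sum_{w\in\mathcal W}\Big(\frac{|w_jf(x)|}{\sigma_j}-1\Big)^++\sum_{i\ge j+u}|\psi_if(x)|. \tag{3.10}
$$

We bound the $L^p$ norm of the right side on $G$, with $p=\ell^{3/4}$.

For $w\in\mathcal W$, the function $y=|w_jf|/\{\sigma_j(1+2/\ell)\}$ has $\|y\|_{q_0}\le1$. The inequality $(y-1)^+\le y^k/k$, with $k=q_0/p$, yields $\|(y-1)^+\|_p\le\ell^{-1/8}$. Since $\sigma_j'\le\kappa V$, the middle term of (3.10) has norm at most $2\kappa^3\ell^{-1/8}V=o(r)$.

For $i\in\mathcal J$, (2.3) and (3.5) give

$$
\|\psi_if\|_p\le\sigma_i\big(S_{q_0}(\psi,i)-1/\ell\big)^++\min\{2\sigma_i/\ell,\ C_1L2^{-i\alpha}\}.
$$

The minima sum to $o(r)$ by (2.4), and the levels beyond $j_1$ also contribute $o(r)$. Therefore, on $G$,

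$$
\|\operatorname{rms}(\tilde f-f)\|_p\le V+o(r)\le(1+o(1))M_n(\alpha,L)^{1/2}. \tag{3.11}
$$

*Step 5. The estimator.* Let $\hat f(x)$ be the point of $I(x)$ nearest to $\tilde f(x)$. Then

$$
|\hat f(x)-f(x)|\le\Delta(x)+\min\{|\tilde f(x)-f(x)|,\ 2\tau\}. \tag{3.12}
$$

For every value of $Y'$ we have $D\le C\sqrt\ell$ and $\tau\le C\kappa$. By (3.7) and (3.12), the event $G^c$ therefore contributes at most $C\ell n^{-5}$ to the risk at any point. On $G$ use (3.8) and (3.11). Minkowski's inequality then gives

$$
\|R_n(f,\cdot)\|_{p/2}\le E\big\{1_G\|\operatorname{rms}(\hat f-f)\|_p^2\big\}+C\ell n^{-5}\le(1+o(1))M_n(\alpha,L).
$$

By Markov's inequality, the risk exceeds $(1+\eta)M_n(\alpha,L)$ on at most a fraction $\exp(-c_\eta\ell^{3/4})$ of each block.

Finally, let $n_k=\exp\sqrt k$. For $n_k\le n<n_{k+1}$, lower the sample size to $n_k$ and use the estimator just constructed for $n_k$. For small $n$ use $\hat f=0$. Since $n_{k+1}/n_k\to1$, we obtain (3.2). The exceptional fractions $\exp(-c_\eta k^{3/8})$ are summable in $k$, so the Borel–Cantelli lemma gives (3.1). The locality assertion is clear from the construction. □

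Because the estimator is local, the smoothness may differ from one region to another.

**COROLLARY 3.1.** *Let $f$ be any locally square integrable function. For almost every $x$, the inequality in (3.1) holds for every $\alpha\le\bar\alpha$ and $L>0$ such that $f$ coincides near $x$ with a member of $H(\alpha,L)$.*

**PROOF.** Fix a ball with rational center and radius. Consider the pairs $(\alpha,L)$ for which $f$ coincides on this ball with a member of $H(\alpha,L)$. Let $\alpha^*$ be the supremum of their first coordinates. If it is attained, apply Theorem 3.1 to the pairs $(\alpha^*,L)$ with $L$ rational. Otherwise apply it to a sequence of pairs with $\alpha\uparrow\alpha^*$. By (2.2), these countably many bounds imply all the others. Now take the union of the exceptional sets over all balls. □

In view of Brown, Low and Zhao (1997), one should ask whether the standard in (3.1) can itself be beaten. For noninteger $\alpha$ it cannot, even when $\alpha$ and $L$ are known.

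**THEOREM 3.2.** *Let $\alpha>0$ be noninteger and let $L>0$. For every estimator sequence there is an $f\in H(\alpha,L)$ such that*

$$
\limsup_{n\to\infty}\frac{R_n(f,x)}{M_n(\alpha,L)}\ge1\qquad\text{for almost every }x\in[0,1]^d.
$$

The proof is given in the Appendix.

## 4. The exceptional set: penalties and Hausdorff dimension.

The estimator of Section 3 is also well behaved on the null set left out of (3.1).

**THEOREM 4.1.** *For the estimator of Theorem 3.1, and for all $0<\alpha\le\bar\alpha$ and $L>0$,*

$$
\sup_{f\in H(\alpha,L)}\sup_xR_n(f,x)=O\big((\log n/n)^\rho\big). \tag{4.1}
$$

*For each $f\in H(\alpha,L)$, and every $x$ outside a set of Hausdorff dimension at most $d/2$,*

$$
R_n(f,x)=O\big((\log\log n/n)^\rho\big). \tag{4.2}
$$

**PROOF.** It is enough to consider $n=n_k$. By (3.8) and (3.12), on $G$,

$$
\operatorname{rms}(\hat f(x)-f(x))\le D(x)+C\kappa^2r. \tag{4.3}
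$$

Note that $\kappa^2=o((\log\ell)^{\rho/2})$. Since $\lambda_j\le C\sqrt\ell$, (2.4) gives $D\le C\ell^{\rho/2}r$. This proves (4.1).

For (4.2), fix $0<\eta<1/2$. The levels with $2^jb>1$ contribute $O(r)$ to (3.6), by (2.3). So do the levels with $2^jb\le\ell^{-1/d}$, because $\lambda_j\le C\sqrt\ell$. There remain $O(\log\ell)$ levels, each with $2^{-j}=b^{1+o(1)}$. Call one of these *sparse* on the block $Q$ if

$$
|\{x\in Q:|\theta_j(x)|>1\}|\le2^{-jd(1/2-\eta)}|Q|.
$$

This property does not depend on the data.

Suppose one of the remaining levels $j$ is not sparse. Take an even $q\sim\eta\log(2^{jd})/(2\log\ell)$. It lies in the permitted range, and

$$
\|\theta_j\|_q\ge\ell^{\,2-1/\eta+o(1)},\qquad \delta_{j,q}=\ell^{\,1-1/\eta+o(1)}.
$$

On $G$ we have $S_q(\psi,j)-\delta_{j,q}\ge\|\theta_j\|_q-2\delta_{j,q}$. Hence $h_j\ge\ell^{-1/\eta}$ and $\lambda_j\le C\sqrt{(\log\ell)/\eta}$.

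Let $A_n$ be the set of $x\in[0,1)^d$ such that $|\theta_j(x)|>2$ for some level which is sparse on the block containing $x$. For other $x$ in this cube, (2.4) gives $D(x)\le C_\eta(\log\ell)^{\rho/2}r$ on $G$. By (4.3), the bound (4.2) therefore holds outside $\limsup_kA_{n_k}$.

By (2.3), at the levels in question $\theta_j$ has Lipschitz constant at most $C\ell^{\alpha/d+1/2}/b$. Divide the blocks into dyadic cubes of side $\varepsilon_n=b^{1+o(1)}$ on which each such $\theta_j$ varies by at most one. A cube meeting $\{|\theta_j|>2\}$ is contained in $\{|\theta_j|>1\}$. Thus $A_n$ is covered by at most $\varepsilon_n^{-d(1/2+\eta)-o(1)}$ of these cubes.

Since $\sum_k\varepsilon_{n_k}^\zeta<\infty$ for every $\zeta>0$, the set $\limsup_kA_{n_k}$ has dimension at most $d(1/2+\eta)$. The set where (4.2) fails does not depend on $\eta$, so we may let $\eta\downarrow0$. The same argument applies to every integer translate of the unit cube. □

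The converse shows that neither the iterated logarithm nor the number $d/2$ is an artifact of the construction. Its hypothesis involves only rates, and requires no uniformity.

**THEOREM 4.2.** *Let $\mathcal A\subset(0,\infty)$ be a nonempty open interval. Suppose an estimator sequence satisfies $R_n(f,x)=O(n^{-\rho(\alpha)})$ for almost every $x$, whenever $\alpha\in\mathcal A$, $L>0$ and $f\in H(\alpha,L)$. Then there are $\alpha\in\mathcal A$ and $f\in H(\alpha,1)$ for which both*

$$
\dim_H\Big\{x:\limsup_{n\to\infty}\frac{R_n(f,x)}{(\log\log n/n)^{\rho(\alpha)}}>0\Big\}=d
$$

*and*

$$
\dim_H\Big\{x:\limsup_{n\to\infty}\frac{R_n(f,x)}{(\log n/n)^{\rho(\alpha)}}>0\Big\}\ge\frac d2 .
$$

The proof is given in the Appendix.

For $a_n\to\infty$, say that the penalty $a_n$ is paid at $x$ if $\limsup R_n(f,x)/(a_n/n)^\rho>0$. Among estimators which attain the minimax rates almost everywhere, the best possible guarantee over all $\alpha\le\bar\alpha$ and all $f$ is as follows. One estimator achieves every line.

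| Penalty | Set of points where it is paid |
|---|---|
| $a_n=O(\log\log n)$ | measure zero, dimension $d$ |
| $a_n/\log\log n\to\infty$ and $a_n=O(\log n)$ | dimension $d/2$ |
| $a_n/\log n\to\infty$ | empty |

The exceptional set depends on $f$, so there is no conflict with the lower bounds at a prescribed point. The tuning sequences in Section 3 were chosen for ease of proof, and we make no claim about moderate sample sizes.

## APPENDIX

**Proofs of the converse results.** Both proofs add perturbations at widely separated scales, a device used for fixed parameter lower bounds by Birgé (1986) and by Brown, Low and Zhao (1997).

Both also use the following continuity property. Fix $n$, and consider functions supported in a fixed cube, with the supremum norm. Then $P_f$ is continuous in total variation. Hence the risk under a truncated squared error loss is continuous in $f$, uniformly in $x$. In particular, $R_n(f,x)$ is lower semicontinuous in $f$.

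**PROOF OF THEOREM 3.2.** Put $a=\alpha-m\in(0,1)$. We first localize a nearly least favorable prior.

**LEMMA A.1.** *For each $\eta>0$ there is a prior $\pi$ on smooth members of $H(\alpha,1)$ with the following properties. These functions have a common compact support and uniformly bounded derivatives through order $m+1$. At sample size one, the Bayes risk for $g(z)$ is at least $(1-\eta)c_\alpha$ for all $z$ in some ball $|z|\le z_0$, $z_0>0$.*

**PROOF.** Take $L=1$ in (3.4). That inequality shows that $M^A\to c_\alpha$. So, for large $A$, some prior on $H_A$ has Bayes risk at least $(1-\eta/2)c_\alpha$.

Let $k$ be a smooth probability density supported in a small ball about $0$. For $g\in H_A$, the function $g_1=k*g$ satisfies $[g_1]_\alpha\le1$ and

$$
|D^\beta g_1(x)|\le C(1+|x|)^{\alpha-|\beta|},\qquad|\beta|\le m.
$$

Given $\zeta>0$, choose a smooth radial $\xi$ of compact support, with $0\le\xi\le1$, $\xi(0)=1$ and

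$$
|D^\beta\xi(x)|\le\zeta(1+|x|)^{-|\beta|},\qquad1\le|\beta|\le m+1.
$$

A fixed cutoff applied to $R^{-1}\log(1+|x|^2)$, with $R$ large, will do.

Let $|\beta|=m$ and $|x|\le|y|$. Then

$$
|\xi(y)-\xi(x)|\le\zeta\log\Big(1+\frac{|x-y|}{1+|x|}\Big)\le\frac\zeta a\,\frac{|x-y|^a}{(1+|x|)^a}.
$$

Thus $\xi D^\beta g_1$ has Hölder constant at most $1+C\zeta$ for the exponent $a$. Each other term in the Leibniz expansion of $D^\beta(\xi g_1)$ has gradient bounded by $C\zeta(1+|x|)^{a-1}$, and hence Hölder constant at most $C\zeta$. It follows that, for a suitable $C$,

$$
\Phi g=\xi\,(k*g)/(1+C\zeta)\in H(\alpha,1).
$$

The linear map $\Phi$ is a contraction of $L^2$. An observation of $\Phi g$ can therefore be generated from an observation of $g$, by applying $\Phi$ and adding independent Gaussian noise. Hence the root Bayes risk for $\Phi g(z)$ is at least the original root Bayes risk minus $\sup_{H_A}|\Phi g(z)-g(0)|$. This supremum is as small as we please when $\zeta$, $z$ and the support of $k$ are small. Let $\pi$ be the law of $\Phi g$. □

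Fix $0<\eta<1/5$. Let $f_0$ be smooth and supported in $[-1,2]^d$, with $[f_0]_\alpha<L$. Let $Z\subset[0,1]^d$ have positive measure. Define $b$ and $r$ using $L'=(1-\eta)L$, and put

$$
f_1=f_0+r\sum_ig_i\big((\cdot-x_i)/b\big).
$$

Here the $g_i$ are independent with law $\pi$, and the $x_i$ are the points of $Tb\,\mathbf Z^d$ in $[0,1]^d$. Take the constant $T$ so large that the summands have disjoint supports and $[f_1-f_0]_\alpha\le L'$.

At distances below $\sqrt b$ the Hölder quotients of $f_0$ tend to zero, because $a<1$. At distances above $\sqrt b$ those of $f_1-f_0$ are $O(b^{a/2})$. Consequently $[f_1]_\alpha<L$ for large $n$. Also $\sup|f_1-f_0|\le Cr\to0$.

Let $V_n$ be the set of points within $bz_0$ of some $x_i$. By periodicity, $|V_n\cap Z|\to p_0|Z|$, where $p_0>0$ does not depend on $f_0$ or $Z$. At each $x\in V_n$ the Bayes risk is at least $(1-\eta)c_\alpha r^2$. This remains true for the loss truncated at $4C^2r^2$, as one sees by clipping the estimator to $f_0(x)\pm Cr$. So the truncated risk at $x$ exceeds $(1-2\eta)c_\alpha r^2$ with prior probability at least $\eta c_\alpha/(4C^2)$.

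By Fubini's theorem, for large $n$ some realization of $f_1$ has this property on a subset of $Z$ of measure at least $p_1|Z|$. Here $p_1>0$ does not depend on $f_0$ or $Z$. By continuity, on that subset

$$
R_n(f,x)\ge(1-3\eta)c_\alpha r^2\ge(1-5\eta)M_n(\alpha,L) \tag{A.1}
$$

for every $f$ supported in $[-1,2]^d$ which is close enough to $f_1$.

Start with $f_0=0$, and take $\eta=1/k$ for $k=6,7,\dots$ in turn. For each $k$ begin with $Z=[0,1]^d$. Repeat the construction, each time replacing $f_0$ by $f_1$ and removing from $Z$ the subset obtained, until $|Z|\le2^{-k}$. Let the successive sample sizes grow so fast that the functions converge uniformly and the limit $f$ satisfies all the inequalities (A.1). Then $f\in H(\alpha,L)$. By the Borel–Cantelli lemma, almost every $x$ is removed for all but finitely many $k$. □

**PROOF OF THEOREM 4.2.** Choose $\alpha_0<\alpha_1<\alpha_2$ in $\mathcal A$ with no integer in $[\alpha_0,\alpha_1]$. Let $\Psi$ be smooth and supported in $(0,1)^d$, with $\|\Psi\|=1$ and $\Psi\ge1$ on $[1/4,3/4]^d$.

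For a dyadic cube $J=2^{-j}(z+[0,1)^d)\subset[0,1)^d$ of level $j$, let $\Psi_J=\Psi(2^j\cdot-z)$. The *core* of $J$ is the concentric cube of half the side. Define

$$
\Omega=\{(\alpha,v):\alpha_0\le\alpha\le\alpha_1,\ 0\le v_J\le c_02^{-j\alpha}\text{ for all }J\},\qquad f_v=\sum_Jv_J\Psi_J.
$$

In the product topology $\Omega$ is compact and metrizable, and the map to $f_v$ is continuous in supremum norm. Uniformly for $\alpha\in[\alpha_0,\alpha_1]$ we have $\sum_j2^{-j(\alpha-m)}\min(1,2^jt)\le Ct^{\alpha-m}$. We can therefore fix $c_0\le1$ so that $f_v\in H(\alpha,1)$ throughout $\Omega$.

Write $I_s(\mu)=\iint|x-y|^{-s}\,d\mu(x)\,d\mu(y)$. There are two cases:

- Case (i): $a_n=\log\log n$ and $0<s<d$.
- Case (ii): $a_n=\log n$ and $0<s<d/2$.

**LEMMA A.2.** *For each case and each $s$ there is a $c>0$ with the following property. Let $U\subset\Omega$ be nonempty and open, let $\mu$ be a probability measure with bounded density carried by a compact $F\subset[0,1]^d$, and let $0<\eta<1/4$. Then, for arbitrarily large $n$, there are a nonempty open $U'\subset U$ and a probability measure $\mu'$ with bounded density, carried by a compact $F'\subset F$, such that*

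$$
I_s(\mu')\le\frac{1+\eta}{(1-2\eta)^2}\,I_s(\mu)
$$

*and*

$$
R_n(f_v,x)\ge c\,(a_n/n)^{\rho(\alpha)}\qquad\text{for all }(\alpha,v)\in U',\ x\in F'. \tag{A.2}
$$

**PROOF.** Put $\zeta=2^{-d-5}\eta^2$. For an integer $M$, consider the set of $(\alpha,v)\in\Omega$ such that

$$
\mu\{x:R_n(f_v,x)>Mn^{-\rho(\alpha)}\}\le\zeta\qquad\text{for all }n\ge M. \tag{A.3}
$$

These sets are closed, by lower semicontinuity and Fatou's lemma. By hypothesis they cover $\Omega$. By Baire's theorem we may shrink $U$ so that (A.3) holds throughout $U$, with one $M$.

Choose $(\alpha^*,v^*)\in U$ with $\alpha_0<\alpha^*<\alpha_1$, with only finitely many nonzero $v_J^*$, and with all the upper bounds on the $v_J^*$ strict. Put $f_0=f_{v^*}$. If $\alpha$ is near $\alpha^*$ and $j$ is large, then $U$ contains every $(\alpha,v)$ obtained by giving the level $j$ coordinates of $v^*$ arbitrary values in $[0,c_02^{-j\alpha}]$.

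Let $j\to\infty$ and put $N=2^{jd}$. For a number $t\ge1$ specified below, set

$$
n=\big\lceil c_0^{-2}t^22^{j(2\alpha^*+d)}\big\rceil,\qquad\sigma=(N/n)^{1/2}.
$$

Then

$$
t\sigma\le c_02^{-j\alpha^*},\qquad(t\sigma)^2\ge\tfrac12c_0^2(t^2/n)^{\rho(\alpha^*)}. \tag{A.4}
$$

We construct priors $\pi_0$ and $\pi_1$ under which $v=v^*$ off level $j$, while the $v_J/\sigma$ at level $j$ are independent, with law $G_0$ or $G_1$ on $[0,t]$. Let $\varphi$ be the standard normal density and let $p=G_1\{t\}$. The priors will have three properties.

(a) $G_0\{0\}\ge1/2$ and $N\chi^2(G_1*\varphi,\,G_0*\varphi)\to0$.

(b) $pN^{1-s/d}\to\infty$, and $t^2\ge c'a_n$ with $c'>0$ independent of $U$, $\mu$ and $\eta$.

(c) There is an $\bar R$ with $e^{t^2}\bar R/(t\sigma)^2\to0$ such that $\mu\{x:R_n(f_v,x)>\bar R\}\le\zeta$ for every $v$ in the support of $\pi_0$.

*Priors in case (i).* We match moments, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Let $\gamma=1-\rho(\alpha_1)$, choose $0<A<(1-s/d)/2$, and put

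$$
\varepsilon=(\log N)^{-A},\qquad t^2=\gamma\log\frac1\varepsilon,\qquad k=\Big\lceil\frac{2\log N}{\log\log N}\Big\rceil,\qquad p=\frac12\Big(\frac{\varepsilon}{2et}\Big)^k.
$$

Then $p=N^{-2A+o(1)}$, and (b) follows.

Let $P_0,\dots,P_k$ be the Lagrange polynomials for the nodes $y_i=i\varepsilon/k$. We have

$$
\sum_i|P_i(t)|\le\frac{(2tk/\varepsilon)^k}{k!}\le\frac1{2p}.
$$

Let $G_0$ put mass $pP_i(t)^+$ at $y_i$ and all its remaining mass at $0$. With $\delta_y$ denoting a point mass, let

$$
G_1=G_0+p\Big(\delta_t-\sum_iP_i(t)\delta_{y_i}\Big).
$$

Both are probability measures, and their moments agree through order $k$. For $i>k$ their $i$th moments differ by a number $d_i$ with $|d_i|\le pt^i+\varepsilon^i\le2t^{i-k}$. Since $G_0*\varphi\ge\varphi/2$, the Hermite expansion gives

$$
\chi^2(G_1*\varphi,\,G_0*\varphi)\le2\sum_{i>k}\frac{d_i^2}{i!}\le\frac{8e^{t^2}}{k!}=N^{-2+o(1)}.
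$$

This proves (a).

Define $\alpha'$ by $\varepsilon\sigma=c_02^{-j\alpha'}$. Then $\alpha'\to\alpha^*$, so $(\alpha',v)\in U$ for every $v$ in the support of $\pi_0$. By (A.3) we may take

$$
\bar R=Mn^{-\rho(\alpha')}=M(\varepsilon/c_0)^{2(1-\rho(\alpha'))}\sigma^2\le CM\varepsilon^{2\gamma}\sigma^2.
$$

As $e^{t^2}=\varepsilon^{-\gamma}$, this proves (c).

*Priors in case (ii).* Here we use the sparse mixture familiar from signal detection [see Donoho and Jin (2004)]. Choose

$$
0<A<\min\{1/2-s/d,\ \rho(\alpha_2)-\rho(\alpha_1)\}.
$$

Put $t^2=A\log N$ and $p=N^{-1/2-A}$, and let $G_0=\delta_0$ and $G_1=(1-p)\delta_0+p\delta_t$. The $\chi^2$ divergence is $p^2(e^{t^2}-1)\le N^{-1-A}$. Properties (a) and (b) follow.

The function $f_0$ is smooth with compact support, so it lies in some $H(\alpha_2,L)$. By hypothesis we may take $\bar R=M'n^{-\rho(\alpha_2)}$ for some constant $M'$. Since $e^{t^2}\le n^A$, (c) follows from (A.4).

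*The estimator misses most of the large coefficients.* For $x$ in the core of a level $j$ cube $J$, define the event

$$
\Gamma_x=\{\hat f_n(x)-f_0(x)>t\sigma/2\}.
$$

If $v_J=0$ and $R_n(f_v,x)\le\bar R$, then $P_v(\Gamma_x)\le4\bar R/(t\sigma)^2$. Changing $v_J$ to $t\sigma$ produces a likelihood ratio with second moment $e^{t^2}$. By the Cauchy–Schwarz inequality, as in Brown and Low (1996), and by (c), the probability of $\Gamma_x$ after this change is $o(1)$.

Average over the other coordinates under $\pi_0$. By (a), replacing their law with that under $\pi_1$ changes the distribution of the data by $o(1)$ in total variation. Thus, uniformly in $x$,

$$
\begin{aligned}
E_{\pi_1}\{P_v(\Gamma_x)\mid v_J=t\sigma\}&\le\pi_0\{R_n(f_v,x)>\bar R\mid v_J=0\}+o(1)\\
&\le2\pi_0\{R_n(f_v,x)>\bar R\}+o(1).
\end{aligned} \tag{A.5}
$$

Let $\mu_j$ be $2^d$ times the restriction of $\mu$ to the level $j$ cores. Draw $v$ from $\pi_1$, and define

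$$
\nu=p^{-1}\sum_{J\text{ of level }j}1\{v_J=t\sigma\}\,\mu_j|_J,\qquad B_v=\{x:P_v(\Gamma_x)\ge1/2\}.
$$

By (A.5), (c) and Fubini's theorem,

$$
E\,\nu(B_v)\le2^{d+2}\zeta+o(1). \tag{A.6}
$$

By periodicity, $\mu_j(F)\to1$ and $I_s(\mu_j)\to I_s(\mu)$. The variance of $\nu(F)$ is $O(1/(pN))$, so $\nu(F)\to1$ in probability. Treating pairs of distinct cubes and pairs of equal cubes separately, we also obtain

$$
E\,I_s(\nu)\le I_s(\mu_j)+Cp^{-1}2^{-j(d-s)}=I_s(\mu)+o(1),
$$

where the last step uses (b).

By Markov's inequality, $I_s(\nu)\le(1+\eta)I_s(\mu)$ with probability at least $\eta/2$ for large $j$. By (A.6), $\nu(B_v)>\eta/2$ with probability at most $\eta/4+o(1)$. Hence some realization $v$ satisfies both the energy bound and $\nu(F\setminus B_v)\ge1-\eta$.

Choose a compact $F'\subset F\setminus B_v$, contained in the cores of the level $j$ cubes with $v_J=t\sigma$, such that $\nu(F')\ge1-2\eta$. Let $\mu'$ be the normalized restriction of $\nu$ to $F'$. It has bounded density and satisfies the required energy bound.

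For $x\in F'$ we have $f_v(x)-f_0(x)\ge t\sigma$, and therefore

$$
P_v\{|\hat f_n(x)-f_v(x)|\ge t\sigma/2\}>1/2.
$$

By continuity, throughout a neighborhood $U'\subset U$ of $(\alpha^*,v)$ the risk is at least $(t\sigma)^2/64$ at every $x\in F'$. Shrink $U'$ so that $(a_n/n)^{\rho(\alpha)}\le2(a_n/n)^{\rho(\alpha^*)}$ on it. Then (A.4) and (b) give (A.2). □

To finish the proof, list the pairs consisting of a case and a rational value of $s$, in such a way that each occurs infinitely often. Give each pair its own measure, initially uniform on $[0,1]^d$. Apply Lemma A.2 along the list, each time replacing the measure of the current pair. Use summable values of $\eta$, increasing values of $n$, and a single sequence of open sets, each containing the closure of the next. By compactness these open sets have a common point $(\alpha,v)$.

For a given pair, the measures have bounded $s$-energy and are carried by decreasing compact sets. A weak limit point is a probability measure of finite $s$-energy on the intersection of these sets. The intersection therefore has Hausdorff dimension at least $s$ [Mattila (1995), Chapter 8]. At each of its points, (A.2) holds for infinitely many $n$ with the same $c$. Letting $s$ increase to $d$ in case (i), and to $d/2$ in case (ii), proves the theorem with $f=f_v$. □
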